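# Split Closure and Intersection Cuts: A Proof without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen, Cornuéjols and Li proved that the split closure of a polyhedron is the intersection of the split closures of its relaxations with linearly independent constraints, and hence is described by intersection cuts. We give a short, self-contained proof for any real system of inequalities with nonzero rows. It uses no separation theorem, no linear programming duality and no description of the cuts. Its one substantial step is to split a linear dependence into its positive and negative parts. For rational data, polyhedrality of the split closure follows from the Gordan–Dickson lemma. The same splitting proves the decomposition theorem of these authors for general two-term disjunctions, and extends it to the convex hull (without closure) defined by any finite number of convex terms.

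## 1 Introduction

Intersection cuts were introduced by Balas [3] in 1971. They are read off from a basis of the linear programming relaxation of a mixed integer program. Split cuts, studied by Cook, Kannan and Schrijver [8] in 1990, are defined using all the constraints at once. Balas and Perregaard [5] discovered that, for the 0-1 disjunction in mixed binary programs, the two constructions are equally strong if infeasible bases are allowed. Andersen, Cornuéjols and Li [1] extended this to every split disjunction and every polyhedron. They gave one proof by a case analysis of facets and dimensions, and another by studying basic solutions of the dual of a lifted linear program.

Shorter proofs followed. Dash, Günlük and Raack [10] derive the theorem from the equivalence between split cuts and mixed integer rounding cuts. Bonami [6] found a primal criterion for membership in the disjunctive set, wrote it as a linear program, and identified the cuts from its dual bases with intersection cuts. The textbook proof of Conforti, Cornuéjols and Zambelli [7, Section 5.1] also starts from this criterion and passes to the dual.

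These shorter proofs must represent a cut by multipliers, choose multipliers with independent support, and recognize the result as a cut for the smaller system. The proof given here needs none of these steps, because it never produces a cut. It takes the segments through a point that exist when one constraint is dropped, and averages them into a segment that satisfies all the constraints. The starting point is Bonami's criterion, which we reprove. The averaging device comes from Radon's proof of Helly's theorem [11]. Our contribution is to combine the two.

We consider the mixed integer linear program

$$\min\{c^Tx : Ax\le b,\ x_j \text{ integer},\ j\in N_I\},$$

where $A$ is a real $m\times n$ matrix of rank $r$ and $b\in\mathbb R^m$. As in [1], the rows $a_i^T$, $i\in M:=\{1,\dots,m\}$, are nonzero. For $S\subseteq M$, let $A_Sx\le b_S$ be the corresponding subsystem, $r(S)$ the rank of $A_S$, and $P(S):=\{x:A_Sx\le b_S\}$. Put $P:=P(M)$. A set $S$ is *independent* if $r(S)=|S|$, and $\mathcal B$ is the family of independent sets of size $r$. Every independent set extends to a member of $\mathcal B$. For a real number $\mu$, write $\mu^+:=\max\{\mu,0\}$ and $\mu^-:=\max\{-\mu,0\}$.

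If $F\subseteq\mathbb R^n$ is the set of points satisfying a disjunction, the *disjunctive set* of $S$ is

$$Q(S):=\operatorname{conv}(P(S)\cap F).$$

No closure is taken. Outside Section 5, the disjunction is a *split*:

$$F=\{x:\pi^Tx\le\pi_0\}\cup\{x:\pi^Tx\ge\pi_0+1\}.$$

We allow any $(\pi,\pi_0)\in\mathbb R^{n+1}$, so after scaling this covers $\alpha^Tx\le\beta\vee\alpha^Tx\ge\psi$ whenever $\beta<\psi$. The *split closure* $SC(S)$ is the intersection of the sets $Q(S)$ over all $(\pi,\pi_0)\in\mathbb Z^{n+1}$ with $\pi_j=0$ for $j\notin N_I$. Put $SC:=SC(M)$.

Our first contribution is a new proof that $Q(M)=\bigcap_{B\in\mathcal B}Q(B)$ for every split (Theorem 1), and hence that $SC=\bigcap_{B\in\mathcal B}SC(B)$. The polyhedron may be empty, unbounded or of any dimension, and $r<n$ is allowed. The proof uses only Lemmas 1 and 3, each proved in a few lines.

Our second contribution is that the same device handles a disjunction with $t\ge2$ convex terms: subsets of at most $(t-1)\min\{n,r+1\}$ constraints suffice (Theorem 3). For $t=2$ we recover Theorem 6 of [1]. The case $t>2$ was raised as a question in the conclusion of [1].

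Section 2 describes the disjunctive sets of a split, and Section 3 proves the main theorem. Section 4 deduces polyhedrality. Section 5 treats general disjunctions, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2 A description of the disjunctive sets for split disjunctions

In this section, we characterize membership in $Q(S)$ and use the characterization to compute $Q(B)$ for $B\in\mathcal B$.

Points of $P(S)\cap F$ belong to $Q(S)$, so consider $x\in P(S)$ with $f:=\pi^Tx-\pi_0\in(0,1)$. For $i\in S$, define

$$s_i:=b_i-a_i^Tx,\qquad I_i:=\Big[-\frac{s_i}{f},\ \frac{s_i}{1-f}\Big].$$

Each interval $I_i$ contains $0$. Call $d\in\mathbb R^n$ *admissible for $S$* if

$$\pi^Td=1\quad\text{and}\quad a_i^Td\in I_i\ \text{ for all } i\in S.$$

Geometrically, the segment through $x$ in direction $d$ crosses from one side of the split to the other without leaving $P(S)$. The next lemma is a reparametrization of [6, Proposition 2].

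**Lemma 1** *Let $x\in P(S)\setminus F$. Then $x\in Q(S)$ if and only if some vector is admissible for $S$.*

For $B\in\mathcal B$, the numbers $a_i^Td$, $i\in B$, can be prescribed independently. This gives the following known description (Lemma 1 of [1]). It is not used in the proof of Theorem 1, and serves only to restate that theorem in terms of cuts.

**Lemma 2** *Let $B\in\mathcal B$.*

*(i) If $\pi=A_B^Tu$ for some $u$, and $\epsilon:=u^Tb_B-\pi_0\in(0,1)$, then $Q(B)$ consists of the points of $P(B)$ that satisfy*

$$\sum_{i\in B}\Big(\frac{u_i^+}{\epsilon}+\frac{u_i^-}{1-\epsilon}\Big)(b_i-a_i^Tx)\ \ge\ 1. \tag{1}$$

*(ii) Otherwise, $Q(B)=P(B)$.*

Inequality (1) is the *intersection cut* of Balas [3]. Indeed, choose $\bar x$ and $r^i$ with $A_B\bar x=b_B$ and $A_Br^i=-e_i$. Then $\pi^T\bar x=\pi_0+\epsilon$ and $\pi^Tr^i=-u_i$. So the $i$th coefficient in (1) is the reciprocal of the step at which the ray from $\bar x$ along $r^i$ reaches $F$, and is $0$ if the ray never does.

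## 3 Characterization of the split closure

In this section, we prove the main theorem of [1].

**Theorem 1** *For every split disjunction,*

$$\operatorname{conv}(P\cap F)=\bigcap_{B\in\mathcal B}\operatorname{conv}(P(B)\cap F).$$

The key step is the following lemma.

**Lemma 3** *Let $x\in P\setminus F$, and let $S\subseteq M$ be inclusion-minimal among the sets that have no admissible vector. Then $S$ is independent.*

The theorem follows at once. The inclusion $\subseteq$ is clear. Conversely, let $x\notin Q(M)$. If $x\notin P$, extend a violated constraint to a set $B\in\mathcal B$; then $x\notin Q(B)$. If $x\in P$, then $x\notin F$, and by Lemma 1 the set $M$ has no admissible vector. A minimal subset with this property is independent by Lemma 3, so it extends to some $B\in\mathcal B$. Then $B$ has no admissible vector, and $x\notin Q(B)$ by Lemma 1. □

Intersecting over a family of splits and applying Lemma 2, we obtain Theorems 1 and 2 of [1].

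**Corollary 1** *For any family $\Pi$ of splits,*

$$\bigcap_{F\in\Pi}\operatorname{conv}(P\cap F)=\bigcap_{B\in\mathcal B}\ \bigcap_{F\in\Pi}\operatorname{conv}(P(B)\cap F).$$

*If $\Pi$ is nonempty, this is the set of points of $P$ that satisfy all intersection cuts (1) arising from $B\in\mathcal B$ and $F\in\Pi$. In particular,*

$$SC=\bigcap_{B\in\mathcal B}SC(B).$$

## 4 Polyhedrality of the split closure

In this section, we recover the theorem of Cook, Kannan and Schrijver [8].

**Theorem 2** *If $A$ and $b$ are rational, then $SC$ is a rational polyhedron.*

Since $\mathcal B$ is finite, Corollary 1 reduces the theorem to the following lemma.

**Lemma 4** *If $A$ and $b$ are rational and $B\in\mathcal B$, then $SC(B)$ is a rational polyhedron.*

Here we follow Averkov [2] in using the Gordan–Dickson lemma [2, Lemma 2.10]: every $X\subseteq\mathbb Z_+^r$ has a finite subset $X'$ such that each member of $X$ is componentwise at least some member of $X'$. This is the only result that we use without proof, and it is used only for Lemma 4.

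## 5 Disjunctive sets for general disjunctions

In this section, $F=C_1\cup\dots\cup C_t$, where $t\ge2$ and the $C_k$ are arbitrary convex subsets of $\mathbb R^n$. Independent sets of constraints no longer suffice, as shown in [1] for general two-term disjunctions and in [9] for cross disjunctions. Small sets still do.

**Theorem 3** *Let $h:=(t-1)\min\{n,r+1\}$. Then*

$$Q(M)=\bigcap_{S\subseteq M,\ |S|\le h}Q(S).$$

*If $t=2$ and $m\ge r+1$, it is enough to intersect over the sets of size $r+1$ and rank $r$. If $t=2$ and $r=n$, it is enough to intersect over the sets of size $n$ and rank at least $n-1$.*

The counterpart of Lemma 3 is the following. Its proof applies the same splitting to the lifted description of Balas [4].

**Lemma 5** *Let $x\in P$, and let $S\subseteq M$ be inclusion-minimal with $x\notin Q(S)$. Then*

$$|S|\le(t-1)\min\{n,\ r(S)+1\}. \tag{2}$$

To deduce the theorem, note that $Q(M)\subseteq Q(S)$ for all $S$, and let $x\notin Q(M)$. There is a set $S$ satisfying (2) with $x\notin Q(S)$: take one violated constraint if $x\notin P$, and use Lemma 5 otherwise. This proves the first assertion.

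Now let $t=2$. Every superset of $S$ also excludes $x$. Adding $r-r(S)$ rows that each raise the rank gives a set of rank $r$ and size at most $r+1$. If $m\ge r+1$, it can be enlarged to size exactly $r+1$. If $r=n$, adding instead $n-|S|$ rows that each raise the rank gives a set of size $n$ and rank $r(S)+n-|S|\ge n-1$. □

## 6 Conclusion

A point inside a split belongs to the disjunctive set exactly when a suitable direction exists, and each constraint confines one linear function of that direction to an interval containing zero. A minimal infeasible system of this kind has independent rows. These two facts make up the whole proof of the theorem of Andersen, Cornuéjols and Li. For general convex disjunctions, the same argument bounds the number of constraints needed. We do not know the best possible bound when $t>2$.

## A Proofs

**Proof of Lemma 1:**

If $\pi^Td=1$, then $x$ lies between the points $x-fd$ and $x+(1-f)d$, at which $\pi^T$ takes the values $\pi_0$ and $\pi_0+1$. The conditions $a_i^Td\in I_i$, $i\in S$, say exactly that both points are in $P(S)$. So an admissible vector gives $x\in Q(S)$.

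Conversely, let $x\in Q(S)$. The set $P(S)\cap F$ is a union of two convex sets, neither containing $x$. Hence $x$ lies on a segment $[y,z]\subseteq P(S)$ with $\pi^Ty\le\pi_0$ and $\pi^Tz\ge\pi_0+1$. For $d:=(z-y)/\pi^T(z-y)$, both points above lie on $[y,z]$, so $d$ is admissible. □

**Proof of Lemma 2:**

If $\pi$ is not in the row space of $A_B$, some $d$ has $A_Bd=0$ and $\pi^Td=1$. This vector is admissible at every point of $P(B)\setminus F$, so $Q(B)=P(B)$ by Lemma 1.

Now let $\pi=A_B^Tu$ and $\epsilon:=u^Tb_B-\pi_0$. For $x\in P(B)$, put $s_i:=b_i-a_i^Tx$ and

$$p:=\sum_{i\in B}u_i^+s_i\ge0,\qquad q:=\sum_{i\in B}u_i^-s_i\ge0,\qquad f:=\pi^Tx-\pi_0=\epsilon-p+q.$$

Substituting $q=f-\epsilon+p$ verifies the identities

$$\begin{aligned}
g&:=(1-\epsilon)p+\epsilon q-\epsilon(1-\epsilon)\\
&=fp+(1-f)q-f(1-f)\\
&=p-\epsilon(1-f)\ =\ q-(1-\epsilon)f .
\end{aligned}$$

Suppose $0<f<1$. As the numbers $a_i^Td$ range independently over the intervals $I_i$, the value $\pi^Td=\sum_i u_i\,a_i^Td$ fills an interval that contains $0$ and has right endpoint $p/(1-f)+q/f$. By Lemma 1, $x\in Q(B)$ exactly when this endpoint is at least $1$. By the second line above, this means $g\ge0$.

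If $\epsilon\notin(0,1)$, the last line shows that $g\ge0$ whenever $0<f<1$, which completes (ii). If $\epsilon\in(0,1)$, then $g\ge0$ is inequality (1), and the last line shows that it also holds whenever $f\notin(0,1)$. This proves (i). □

**Proof of Lemma 3:**

For each $i\in S$, minimality gives a vector $d^i$ admissible for $S\setminus\{i\}$. Suppose that $S$ is dependent. Then the square matrix $(a_j^Td^i)_{j,i\in S}$ has dependent rows, and therefore dependent columns. So some $\mu\ne0$ satisfies $\sum_i\mu_i\,a_j^Td^i=0$ for all $j\in S$. After a change of sign and scaling, $\sum_i\mu_i^-\le\sum_i\mu_i^+=1$.

Put $d:=\sum_i\mu_i^+d^i$. Then $\pi^Td=1$, and for each $j\in S$,

$$a_j^Td=\sum_{i\in S}\mu_i^+\,a_j^Td^i=\sum_{i\in S}\mu_i^-\,a_j^Td^i .$$

Among the numbers $a_j^Td^i$, only $a_j^Td^j$ can lie outside $I_j$, and it has coefficient zero in at least one of the two sums. That sum is a convex combination of $0$ and points of $I_j$. Since $0\in I_j$, we get $a_j^Td\in I_j$. Thus $d$ is admissible for $S$, a contradiction. □

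**Proof of Lemma 4:**

Scale the constraints so that $A$ and $b$ are integral. Let $\Delta$ be the absolute value of a nonzero $r\times r$ minor of $A_B$. For an integral split that gives a cut (1), Cramer's rule shows that $\Delta u$ is integral. Hence $k:=\Delta\epsilon$ is an integer with $0<k<\Delta$. The coefficients

$$\frac{\Delta u_i^+}{k}+\frac{\Delta u_i^-}{\Delta-k}$$

of (1) are therefore nonnegative integer multiples of $1/\Delta!$.

On $P(B)$ the slacks are nonnegative, so a cut with componentwise smaller coefficients implies one with larger coefficients. By the Gordan–Dickson lemma, finitely many of the cuts imply all the others. By Lemma 2, these cuts and $A_Bx\le b_B$ describe $SC(B)$. □

**Proof of Lemma 5:**

Translate so that $x=0$. Then $b\ge0$. For each $k$, the set

$$K_k:=\{(\lambda w,\lambda):\lambda>0,\ w\in C_k\}\cup\{(0,0)\}$$

is a convex cone. Call a tuple $z=(y_k,\lambda_k)_{k=1}^t$ a *representation for $T\subseteq M$* if

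$$(y_k,\lambda_k)\in K_k\ \text{ for all }k,\qquad \sum_ky_k=0, \tag{3}$$

$$a_j^Ty_k\le\lambda_kb_j\quad\text{for all }k\text{ and all }j\in T, \tag{4}$$

and not all $\lambda_k$ are zero. Grouping the points of a convex combination according to the sets $C_k$ shows that $0\in Q(T)$ if and only if $T$ has a representation.

For each $i\in S$, take a representation $z^i$ for $S\setminus\{i\}$. Given a nonzero $\mu\in\mathbb R^S$, define

$$z^\pm=(y_k^\pm,\lambda_k^\pm)_{k=1}^t:=\sum_{i\in S}\mu_i^\pm z^i .$$

Both tuples satisfy (3), and the numbers $\lambda_k^\pm$ are not all zero. The difference $z^+-z^-$ is linear in $\mu$. For each $j\in S$, one of $\mu_j^+,\mu_j^-$ is zero, so one of the two tuples satisfies (4) for that $j$. Consequently, if $A_Sy_k^+=A_Sy_k^-$ for all $k$, then

$$a_j^Ty_k^+=a_j^Ty_k^-\le\max\{\lambda_k^+,\lambda_k^-\}\,b_j\quad\text{for all }k\text{ and all }j\in S. \tag{5}$$

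Suppose $|S|>(t-1)n$. Choose $\mu\neq0$ solving the $(t-1)n$ homogeneous equations $y_k^+=y_k^-$, $k<t$. By (3), also $y_t^+=y_t^-$. For each $k$, keep whichever of $(y_k^+,\lambda_k^+)$ and $(y_k^-,\lambda_k^-)$ has the larger last coordinate. By (5), the result is a representation for $S$, a contradiction.

Suppose $|S|>(t-1)(r(S)+1)$. The homogeneous system

$$A_Sy_k^+=A_Sy_k^-,\qquad\lambda_k^+=\lambda_k^-\qquad(k<t)$$

has rank at most $(t-1)(r(S)+1)$, so it has a solution $\mu\ne0$. By (3), also $A_Sy_t^+=A_Sy_t^-$. Replacing $\mu$ by $-\mu$ if necessary, we may assume $\lambda_t^+\ge\lambda_t^-$. Then the maximum in (5) equals $\lambda_k^+$ for every $k$. So $z^+$ is a representation for $S$, again a contradiction. □
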